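# On the Unmixing of Multi-Space Euclidean Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe an $N\times N$ sum of $L$ independent Euclidean Random Matrices on a torus, with Gaussian noise of fixed relative strength, and ask for the $L$ hidden point configurations. For a known positive-definite kernel obeying a non-degeneracy condition, a polynomial-time algorithm locates every point in every space, up to symmetries, when $L\le N^{2/3}/\mathrm{polylog}\,N$. In dimension one, if the Fourier coefficients decay as $k^{-p}$ with $p\ge2$ and are suitably separated, the exponent rises to $(4p+1)/(6p+1)$. For non-zero noise and $L=O(N)$ we prove lower bounds against polynomial estimators of degree $N^c$. They match the first exponent for smooth kernels, and the second for every $p\geq 2$. For the one-dimensional place-field model of Battista and Monasson, with fields of length $1/5$ and non-zero noise, both bounds give $9/13$, while exhaustive search succeeds up to $N/\mathrm{polylog}\,N$.

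## 1. Introduction

The leading eigenvectors of a high-density Euclidean Random Matrix (ERM) are plane waves evaluated at the underlying points [1]. A single ERM therefore displays the space it comes from. Battista and Monasson [2] introduced Multi-space ERM (MERM), which are sums of $L$ independent ERM. Such sums are the Hebbian couplings of a place-cell network storing $L$ maps [4], and they enter the theory of its capacity [3]. According to [2], the spectrum at small $L/N$ has connected components labelled by Fourier modes, and the eigenvectors of each component mix all the spaces. We ask whether the spaces can nevertheless be separated. In other words, how many maps can be read from a connectivity matrix?

Let the positions $r_i^\ell$ of neurons $i\le N$ in spaces $\ell\le L$ be independent and uniform on $\mathbb T=(\mathbb R/\mathbb Z)^D$. The kernel is $\Gamma(r)=\sum_k\gamma_k\exp(2\pi\mathrm i\,k\cdot r)$. Throughout, the $\gamma_k$ are non-negative, summable, and invariant under permutations and sign changes of the components of $k$. With $\Gamma_0=\Gamma-\gamma_0$, we observe

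$$Y_{ij}=\sum_{\ell=1}^L\Gamma_0(r_i^\ell-r_j^\ell)+\sigma\sqrt L\,\xi_{ij}.\tag{1}$$

The symmetric matrix $\xi$ has independent centered Gaussian entries, of variance 1 off the diagonal and 2 on it. For $\sigma=0$ this is the MERM of [2], centered and rescaled. For $\sigma>0$ the noise is a fixed multiple of the spread of the entries. The parameters $D,\Gamma,\sigma$ are fixed, and $\Gamma,L$ are known.

Our algorithm needs one of two conditions, each with its own exponent $\beta$. We write $\mathbf e_a$ for the unit vectors of $\mathbb Z^D$.

**(A)** $\gamma_{\mathbf e_1}>0$, and no non-zero frequency other than the $\pm\mathbf e_a$ has this coefficient. In addition, $\gamma_2>0$ if $D=1$, and $\gamma_{\mathbf e_1+\mathbf e_2}>0$ if $D\ge2$. Here $\beta=2/3$.

**(B$_p$)** $D=1$, $p\ge2$ and $\gamma_k\le C|k|^{-p}$. There is an infinite set $\mathcal A\ni1$ of positive integers, with bounded gaps, such that every $k\in\mathcal A\cup(\mathcal A+\mathcal A)$ satisfies
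$$\gamma_k\ge ck^{-p},\qquad|\gamma_{k'}-\gamma_k|\ge c\gamma_k/k\quad\text{for all positive }k'\ne k.$$
Here $\beta=(4p+1)/(6p+1)$.

**Theorem 1.** *Assume (A) or (B$_p$), and $\sigma\ge0$. There are a constant $C$ and a randomized polynomial-time algorithm with the following property. If $L\le N^\beta/(\log N)^{3C}$, then with probability tending to one its output $\hat r$ satisfies*
$$\max_{i,\ell}\big|\hat r_i^{\pi(\ell)}-g_\ell(r_i^\ell)\big|\le(\log N)^C\,(L/N^\beta)^{1/2}$$
*for some permutation $\pi$ and isometries $g_\ell$ of $\mathbb T$.*

For the converse, fix any $k_0\ne0$. Let $u^\ell_i=N^{-1/2}\exp(2\pi\mathrm i\,k_0\cdot r_i^\ell)$ be the corresponding unit plane wave of space $\ell$.

**Theorem 2.** *Assume $\sigma>0$ and $\sum_k\gamma_k^q<\infty$ for some $q\in(0,1]$. For all $\kappa,\alpha>0$ there is $c>0$ such that, for large $N$ and*
$$N^{\frac{4+q}{6+q}+\kappa}\le L\le\alpha N,$$
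*every polynomial map $Y\mapsto v\in\mathbb C^N$ of degree at most $N^c$ obeys*
$$\mathbb E\sum_{\ell=1}^L|\langle v,u^\ell\rangle|^8\le L^{-1/4}\,\big(\mathbb E|v|^{16}\big)^{1/2}.\tag{2}$$

Thus a normalized low-degree estimator has vanishing overlap with all the spaces at once. The exponents of the two theorems coincide for smooth kernels satisfying (A), by taking $q\to0$. They also coincide under (B$_p$), by taking $q\to1/p$. Failure of low-degree polynomials is a standard form of evidence for computational hardness [12], but it does not exclude all efficient algorithms [16].

Earlier analyses of related reconstruction problems treat a bounded number of stored patterns [5] or a small number of latent metrics [6]. One may also regard the top component of the spectrum as $N$ samples of mixed sources of constant modulus. The constant-modulus algorithm [7] and kurtosis-based independent component analysis [8] then need $L\lesssim\sqrt N$. We pass this barrier by using resonances between the harmonics of a single space. Low-degree limits for noisy symmetric matrix factorization of rank $N^{o(1)}$ are discussed in [9], and Wein [13] treats tensors of order at least three with one enlarged component.

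Several of our tools are borrowed. The algorithm uses the Nyström embedding [19], a tensor contraction of the kind used in [10], and the Gaussian rounding of [11]. The lower bound is a dual certificate in the sense of [13,14]. Giving a different space to each edge of a diagram, and the resulting merging recursion, come from [13]. We obtain the cancellations needed for matrices by recognizing this recursion as the small-correlation expansion of an inverse spin problem, whose irreducibility is familiar in physics [15].

Section 2 describes the eigenvectors of one connected component. Theorems 1 and 2 are proved in Sections 3 and 4, and applied to place fields in Section 5. Section 6 treats variants, including exhaustive search, and Section 7 concludes.

## 2. Eigenvectors of MERM: isolating a connected component

### 2.1 Conventions

An event is *negligible* if its probability is $O(\exp(-c\log^2N))$. We write $a\lesssim b$ for $a\le Cb$, and $a\prec b$ if $a\le(\log N)^Cb$ outside a negligible event. Polynomially many negligible events have negligible union. By Markov's inequality, a negligible event stays negligible after conditioning, except for a negligible set of conditions. All our variables have moments bounded by powers of $N$, so we truncate them on negligible events without comment. The norm $\|\cdot\|$ is the operator norm.

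We use the matrix Bernstein inequality [17, Theorems 6.1.1 and 7.3.1]. If $X_1,\dots,X_n$ are i.i.d., with $\|X\|\le R$ and $\|\mathbb EXX^T\|,\|\mathbb EX^TX\|\le w$, then
$$\Big\|\frac1n\sum_iX_i-\mathbb EX\Big\|\prec\sqrt{w/n}+R/n.$$
This requires only that the dimension, or the ratio $\mathbb E\|X\|_F^2/w$, be polynomial in $N$.

We also use the Davis–Kahan theorem [18]: a perturbation $E$ moves the projector onto a group of leading eigenvectors by $O(\|E\|/\text{gap})$.

### 2.2 Embedding of the neurons

Let $\theta>0$ be the value of $\gamma_k$ on exactly $m=O(1)$ non-zero frequencies, which we call a *band*. Let $\varphi(r)\in\mathbb R^m$ collect the corresponding functions $\sqrt2\cos2\pi k\cdot r$ and $\sqrt2\sin2\pi k\cdot r$. Put $d=mL$ and $x_i=(\varphi(r_i^\ell))_\ell\in\mathbb R^d$. Suppose that, for some $K\ge1$,
$$\sum_{k\ne0}\frac{\gamma_k}{\gamma_k+\theta}\lesssim K,\qquad\frac{|\gamma_k-\theta|}{\gamma_k+\theta}\gtrsim\frac1K\quad\text{for }k\ne0\text{ outside the band}.\tag{3}$$

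The noiseless part of (1) equals $\langle\Phi_i,\Phi_j\rangle$, where $\Phi_i$ lists the non-constant real Fourier modes of all spaces with weights $\sqrt{\gamma_k}$. The covariance $\Lambda$ of $\Phi_i$ is diagonal, with each $\gamma_k$ repeated $L$ times. Put $\Theta=(\Lambda+\theta)^{1/2}$ and $\Psi_i=\Theta^{-1}\Phi_i$. Then $\mathrm{Cov}\,\Psi_i\preceq\mathrm{Id}$, and each space contributes $O(K)$ to $|\Psi_i|^2$.

Choose a set $I_0$ of $n=\lfloor N/12\rfloor$ landmark neurons, and let $Y_0$ be the restriction of $Y$ to $I_0\times I_0$. Order all spectra decreasingly. Let the $n\times d$ matrix $U$ contain the eigenvectors of $Y_0$ whose ranks are those of $\theta$ in the spectrum of $\Lambda$. For $i\notin I_0$ define
$$z_i=\frac1{\theta\sqrt n}\,U^T(Y_{ji})_{j\in I_0}.$$

**Lemma 1.** *Suppose $\epsilon=(K^2+\theta^{-1})\sqrt{L/N}\le(\log N)^{-C}$ with $C$ large. Then*
$$z_i=Mx_i+E\Psi_i+\zeta_i,$$
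*where $M,E$ depend only on the landmarks, $\|M-O\|\prec\epsilon$ for an orthogonal matrix $O$, and $\|E\|\prec\epsilon/\sqrt K$. Given the landmarks, the $\zeta_i$ are centered Gaussian with covariance $O(\epsilon^2)\mathrm{Id}$. They are independent across neurons and bands, and independent of the positions.*

The norm of the noise may be much larger than the distance between bands. We must therefore first extract the common shift that it produces.

*Proof.* Let $\mathbf\Phi$ have rows $\Phi_j/\sqrt n$, $j\in I_0$. Put $H=\mathbf\Phi\mathbf\Phi^T$ and $\hat\Lambda=\mathbf\Phi^T\mathbf\Phi$. Then $Y_0/n=H+sW$, where $s=\sigma\sqrt{L/n}$ and $W$ is a GOE matrix with $\|W\|\le3$ outside a negligible event. Put $\delta=\sqrt{KL/N}\log^2N$. Both $K\delta$ and $s/\theta$ tend to zero.

Bernstein's inequality for $\Psi\Psi^T$ gives
$$\|\Theta^{-1}(\hat\Lambda-\Lambda)\Theta^{-1}\|\lesssim\delta.\tag{4}$$
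In particular $\frac12\Theta^2\preceq\hat\Lambda+\theta\preceq2\Theta^2$, and $\mathrm{tr}\,H(H+\theta)^{-1}\lesssim KL$. By the min–max principle, the ordered eigenvalues $\mu_a$ of $H$ and $\lambda_a$ of $\Lambda$ satisfy $|\mu_a-\lambda_a|\lesssim\delta(\lambda_a+\theta)$.

*Eigenvalues.* Split $H=H_1\oplus H_2$ according to whether the eigenvalue exceeds $\theta/4$. The first block has size $d_1\lesssim KL$, and $\mathrm{tr}H_2\lesssim\theta KL$. Given $H$, the blocks $W_{11},W_{21},W_{22}$ are independent by orthogonal invariance. For $t\ge\theta/2$ define
$$R(t)=(t-H_2-sW_{22})^{-1},\qquad\omega(t)=t-\frac{s^2}n\mathrm{tr}R(t).$$
Then $R(t)$ is positive with norm at most $8/\theta$, and $1\le\omega'\le2$. There is thus $t_*=\theta+O(s^2/\theta)$ with $\omega(t_*)=\theta$. It is independent of $W_{21}$.

For a standard Gaussian matrix $G$ with at most $n$ rows and $d_1$ columns, and fixed $R,T$, we have outside a negligible event
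$$\|G^TRG-\mathrm{tr}R\|\lesssim\|R\|\sqrt{n(d_1+\log^2N)},\qquad\|TG\|\lesssim\|T\|_F+(\sqrt{d_1}+\log N)\|T\|.\tag{5}$$
These are the Hanson–Wright and Gaussian concentration inequalities on a $1/4$-net of the sphere [18]. Likewise $\|W_{11}\|\lesssim\delta$. Hence, at each of the points $t=t_*$ and $t=t_*\pm C_1\theta\delta$, the Schur complement satisfies
$$S(t):=H_1+sW_{11}+s^2W_{12}R(t)W_{21}-t=H_1-\omega(t)+O(\theta\delta),$$
with a constant independent of $C_1$.

The number of eigenvalues of $Y_0/n$ above $t$ is the number of positive eigenvalues of $S(t)$. Take $C_1$ large. By (3), this number is $\#\{\lambda_a>\theta\}$ at the upper point and $\#\{\lambda_a\ge\theta\}$ at the lower point. Consequently
$$(H+sW-t_*)U=O(\theta\delta).\tag{6}$$

*Eigenvectors.* The lower block of (6) gives $U_2=sR(t_*)W_{21}U_1+O(\delta)$. The upper block then gives $S(t_*)U_1=O(\theta\delta)$. Using (5) with $T=H_2^{1/2}R(t_*)$, we find
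$$\|(H_1-\theta)U_1\|\lesssim\theta\delta,\qquad\|H_2^{1/2}U_2\|\lesssim\sqrt\theta\,\delta.$$
Put $y=\mathbf\Phi^TU$. Since $\mathbf\Phi\Theta^{-2}\mathbf\Phi^T\preceq2H(H+\theta)^{-1}$, these bounds yield
$$\|\Theta^{-1}(\hat\Lambda-\theta)y\|=\|\Theta^{-1}\mathbf\Phi^T(H-\theta)U\|\lesssim\theta\delta.$$
By (6), $\|\Theta y\|^2\le2\|U^T(H^2+\theta H)U\|\lesssim\theta^2$. So (4) allows us to replace $\hat\Lambda$ by $\Lambda$ on the left of the last display.

Let $V$ be the isometric inclusion of the band, so that $V^T\Phi_i=\sqrt\theta\,x_i$, and let $y_\perp=(1-VV^T)y$. Condition (3) now gives $\|\Theta y_\perp\|\lesssim K\theta\delta$. The stated decomposition holds with
$$M=\theta^{-1/2}y^TV,\qquad E=\theta^{-1}(\Theta y_\perp)^T,\qquad\zeta_i=(s/\theta)\,U^T(\xi_{ji})_{j\in I_0}.$$
We have $\|E\|\lesssim K\delta\prec\epsilon/\sqrt K$. By (6), $MM^T=\theta^{-1}(U^THU-y_\perp^Ty_\perp)$ is within $\prec\epsilon$ of the identity. Finally, different bands have orthogonal $U$, so their noises are independent. ∎

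From now on we condition on the landmarks. The algorithm will be equivariant under rotations of each band, so we take $O=\mathrm{Id}$. Write
$$x_i=\sum_\ell F^0_\ell(r_i^\ell),\qquad z_i=\sum_\ell F_\ell(r_i^\ell)+\zeta_i,$$
where $F_\ell^0$ is $\varphi$ placed in block $\ell$. All terms are centered, and Lemma 1 gives
$$\sup_{\ell,r}|F_\ell-F_\ell^0|\prec\epsilon,\qquad\Big\|\sum_\ell\int(F_\ell-F^0_\ell)(F_\ell-F^0_\ell)^T\Big\|\prec\epsilon^2.\tag{7}$$
With the scalar Bernstein inequality we also get, for each fixed unit vector $v$,
$$\|\mathrm{Cov}\,z_i\|\lesssim1,\qquad|z_i|^2\prec L,\qquad|\langle v,z_i\rangle|\prec1,\qquad|\langle v,z_i-x_i\rangle|\prec\epsilon.\tag{8}$$

## 3. Unmixing MERM: resonance-based algorithm

Let $\Pi_\ell$ be the projector onto block $\ell$ of $\mathbb R^d$. We need to find these projectors for the first band, $k=\pm\mathbf e_a$. Put $\eta=(L/N^\beta)^{1/2}$. Choose three further groups $I_1,I_2,I_3$ of $n$ neurons, disjoint from each other and from $I_0$.

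### 3.1 The resonance operator

We select a set $\mathcal K$ of $K$ bands and, for each pair of neurons, a symmetric $K\times K$ matrix $G_{ij}$. Superscripts indicate the band.

* Under (A), $\mathcal K$ consists of the first band alone, and $G_{ij}=Y_{ij}$.
* Under (B$_p$), let $K_0=N^{1/(6p+1)}$ and $\mathcal K=\mathcal A\cap(K_0,2K_0]$, so that $K\asymp K_0$. Put $G_{ij}^{kk'}=\langle z_i^{k+k'},z_j^{k+k'}\rangle$.

The first band satisfies (3) with $K$ replaced by 1. Under (B$_p$), the bands in $\mathcal K$, $\mathcal K+\mathcal K$ and $\mathcal K+1$ satisfy (3) with $\theta\asymp K^{-p}$. In all cases
$$\epsilon\lesssim\eta,\qquad\frac{L^{3/2}}{N\sqrt K}\asymp\eta^3.\tag{9}$$

Equip tuples $A=(A^k)_{k\in\mathcal K}$ of $d\times d$ matrices with the Frobenius inner product. Define the symmetric operator
$$(\mathcal MA)^k=\frac1{n^2}\sum_{i\in I_1,\,j\in I_2}\ \sum_{k'\in\mathcal K}G_{ij}^{kk'}\,\langle z_i^{k'},A^{k'}z_j^{k'}\rangle\;z_i^k(z_j^k)^T.$$
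Compress it to tuples of symmetric matrices, and let $\mathcal P$ project onto the $L$ leading eigenvectors. Let $\mathcal P_0$ project onto the span of the orthonormal tuples $B_\ell=(mK)^{-1/2}(\Pi_\ell,\dots,\Pi_\ell)$.

**Lemma 2.** $\|\mathcal P-\mathcal P_0\|\prec\eta$.

*Proof.* **The mean.** Each summand is trilinear in the data of neuron $i$, and also in those of neuron $j$. Third moments add over independent centered terms, and vanish for Gaussians. The block $(k,k')$ of $\mathbb E\mathcal M$ therefore has the bilinear form
$$(A,A')\mapsto\sum_{\ell,\ell'}\iint g_{\ell\ell'}(r,r')\,\langle F^k_\ell(r),AF^k_{\ell'}(r')\rangle\,\langle F^{k'}_\ell(r),A'F^{k'}_{\ell'}(r')\rangle\,dr\,dr'.$$
Under (A), $g_{\ell\ell'}=\delta_{\ell\ell'}\Gamma_0(r-r')$. Under (B$_p$), $g_{\ell\ell'}=\langle F_\ell^{k+k'}(r),F_{\ell'}^{k+k'}(r')\rangle$. By (7), the latter is uniformly within $\prec\eta$ of $2\delta_{\ell\ell'}\cos2\pi(k+k')(r-r')$.

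For any two families of vector functions,
$$\sum_{\ell,\ell'}\iint\langle F_\ell,AF'_{\ell'}\rangle^2\le\Big\|\sum_\ell\int F_\ell F_\ell^T\Big\|\,\Big\|\sum_\ell\int F'_\ell F_\ell'^T\Big\|\,\|A\|_F^2.$$
By Cauchy–Schwarz and (7), replacing every $F$ by $F^0$ changes each block by $\prec\eta$. The resulting operator $\mathcal M^0$ thus satisfies $\|\mathbb E\mathcal M-\mathcal M^0\|\prec K\eta$. It involves only the diagonal blocks $A_{\ell\ell}$, and treats each space separately.

Under (A), expand $\langle\varphi(r),A_{\ell\ell}\varphi(r')\rangle$ in the waves $\exp2\pi\mathrm i(k\cdot r-k'\cdot r')$, with $k,k'\in\{\pm\mathbf e_a\}$. Multiplication by $\Gamma_0(r-r')$ preserves $k-k'$. On the sector $k=k'$ it acts by a non-negative irreducible matrix with constant row sum
$$\lambda_*=\gamma_{2\mathbf e_1}+(2D-2)\gamma_{\mathbf e_1+\mathbf e_2},$$
where the second term is absent if $D=1$. By Perron–Frobenius, $\lambda_*$ is a simple top eigenvalue, with eigenvector $\Pi_\ell$. The other sectors have eigenvalues $0$ or $\pm\gamma_{\mathbf e_1+\mathbf e_2}$, which are smaller than $\lambda_*$.

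Under (B$_p$), for symmetric $A$, the function $\langle\varphi^k(r),A_{\ell\ell}\varphi^k(r')\rangle$ is $\mathrm{tr}(A\Pi_\ell)\cos2\pi k(r-r')$ plus a centered function of $r+r'$. The second part does not contribute to the integral, and we get
$$\mathcal M^0_{kk'}A=\tfrac12\sum_\ell\mathrm{tr}(A\Pi_\ell)\,\Pi_\ell.\tag{10}$$
So $\mathcal M^0=K\mathcal P_0$ on symmetric tuples. In both cases the top eigenspace is the range of $\mathcal P_0$, with a gap of order $K$.

**Two estimates.** Let $Z_i$ be the $Kd\times K$ block-diagonal matrix with blocks $z_i^k$. Let $\mathbb E_i$ denote expectation given the data of neuron $j$. We claim that
$$\|\mathbb E_i\,Z_iG_{ij}Z_i^T\|\prec K,\qquad\|G_{ij}\|\prec\sqrt{KL}+K.\tag{11}$$

A block of the first matrix is $\sum_\ell\int g_\ell(r)F_\ell^k(r)F_\ell^{k'}(r)^Tdr$. Here $g_\ell(r)$ is either $\Gamma_0(r-r_j^\ell)$ or $\langle F_\ell^{k+k'}(r),z_j^{k+k'}\rangle$. By (8) and Fubini, $|g_\ell|\prec1$ outside a negligible set of $r$. By Cauchy–Schwarz each block has norm $\prec1$, which proves the first bound.

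Under (A), the second bound is Hoeffding's inequality. Under (B$_p$), $G_{ij}$ is a submatrix of a Hankel matrix. By discrete Fourier transform, its norm is at most the maximum over $O(K)$ values of $t$ of
$$\Big|\sum_{\nu\in\mathcal K+\mathcal K}\exp(2\pi\mathrm i\nu t)\,\langle z_i^\nu,z_j^\nu\rangle\Big|.$$
The concatenated vector $(z_i^\nu)_\nu$ has bounded covariance. Indeed, the $x_i^\nu$ are uncorrelated, the noises are independent, and each of the $O(K)$ matrices $E$ has squared norm $\prec\epsilon^2/K$. Given neuron $j$, the sum therefore has variance $\prec KL$. Each space contributes an independent term of size $\prec K$. Bernstein's inequality proves (11).

**Fluctuations.** Suppose $X=ZSZ^T$, with $S$ symmetric, $\|S\|\prec b$, $\|Z\|^2\prec L$ and $\|\mathbb EZZ^T\|\lesssim1$. Then $X^2\preceq\|S\|^2\|Z\|^2ZZ^T$. So an average of $n$ independent copies of $X$ deviates from its mean by $\prec b\sqrt{L/N}$. We apply this three times.

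First, condition on neuron $j$ and put $S_j=n^{-1}\sum_{i\in I_1}Z_iG_{ij}Z_i^T$. By (11),
$$\|S_j\|\prec K+L\sqrt{K/N}.$$

Second, $\mathcal M=n^{-1}\sum_{j\in I_2}\mathcal Z_jS_j\mathcal Z_j^T$, where $\mathcal Z_j$ maps $(v^k)_k$ to $(v^k(z_j^k)^T)_k$. By (8), $\mathcal Z_j$ meets the conditions on $Z$. Given the data of $I_1$ the summands are independent, the variables $\xi_{ij}$ being attached to $j$.

Third, exchange the roles of $i$ and $j$. Then $\mathbb E[\mathcal M\mid I_1]$ is an average over $i$ of the same form, with $b=K$ by (11).

Together these give
$$\|\mathcal M-\mathbb E\mathcal M\|\prec K\sqrt{L/N}+\sqrt K\,L^{3/2}/N\lesssim K\eta,$$
by (9). The Davis–Kahan theorem concludes the proof. ∎

The signal grows like $K$, while the main fluctuation grows like $\sqrt K$. This is why rough kernels allow exponents above $2/3$.

### 3.2 Extracting the individual spaces

For a symmetric tuple $A$, let $\rho(A)$ be obtained by replacing each $A^k$ by $(mK)^{-1/2}$ times the projector onto its $m$ leading eigenvectors.

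Fix a small constant $c_0$. Find a covariance operator $\mathcal C\succeq0$ for a centered Gaussian symmetric tuple $A$, subject to
$$\|\mathcal C-\mathcal P\|\le c_0,\qquad\mathbb E(A^k)^2\preceq\frac2{mK}\mathrm{Id}\quad(k\in\mathcal K).$$
These are semidefinite constraints on $\mathcal C$, and $\mathcal P_0$ satisfies the two displayed ones with room to spare. The feasible set thus contains a ball of inverse-polynomial radius, and a feasible point can be found in polynomial time.

Draw $N^{C'}$ samples $A$, with $C'$ a large constant. Keep those for which $\|\mathcal P\rho(A)\|_F^2\ge0.9$, and output $\rho(\mathcal P\rho(A))$ for each of them.

*Every output is close to some $B_\ell$.* The numbers $w_\ell=\langle\rho(A),B_\ell\rangle$ are non-negative and sum to one. If the test is passed, then $\max_\ell w_\ell\ge\sum_\ell w_\ell^2\ge0.8$. Each block of $\mathcal P_0\rho(A)=\sum_\ell w_\ell B_\ell$ then has the same leading projector $\Pi_\ell$, with gap at least $0.6(mK)^{-1/2}$. Apply Davis–Kahan to each block and sum the squares. By Lemma 2, the output is within $\prec\eta$ of $B_\ell$.

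*Every $B_\ell$ is found.* Let $\tau=\langle A,B_\ell\rangle$, whose variance is $1+O(c_0)$. Gaussian regression gives
$$A=\tau(B_\ell+R)+A',\qquad\|R\|_F\lesssim c_0.$$
Here $A'$ is independent of $\tau$, and $\mathbb E(A'^k)^2\preceq\mathbb E(A^k)^2$. A centered symmetric Gaussian matrix $X$ of size $Kd$ satisfies $\mathbb E\|X\|\le(2\|\mathbb EX^2\|\log 2Kd)^{1/2}$ [17, Theorem 4.1.1]. Hence $\max_k\|A'^k\|\lesssim\sqrt{(\log N)/K}$ with probability at least $1/2$.

Independently, $\tau\ge\sqrt{\log N}/c_0$ with probability at least a fixed negative power of $N$. When both events occur, blockwise Davis–Kahan gives $\|\rho(A)-B_\ell\|_F\lesssim c_0$. The sample then passes the test and produces an estimate of $B_\ell$.

Keep a maximal set of outputs at mutual distance at least one. It consists of exactly one tuple for each space. Its rank-$m$ projectors $P_\ell^k$ satisfy
$$\frac1K\sum_{k\in\mathcal K}\|P_\ell^k-\Pi_\ell\|_F^2\prec\eta^2.\tag{12}$$

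### 3.3 Case (B$_p$): returning to the first band

Under (A), estimate (12) already concerns the first band. Under (B$_p$) we use the fresh group $I_3$. For $k\in\mathcal K$ and a unit vector $v$, put
$$T_{k,v}=\frac1n\sum_{i\in I_3}\langle v,z_i^k\rangle\,z_i^1(z_i^{k+1})^T.$$
By (8) and Bernstein's inequality, $\|T_{k,v}-\mathbb ET_{k,v}\|\prec\sqrt{L/N}$.

The computation of the mean in Lemma 2 applies equally to the pair of bands $(1,k)$, and $(\mathbb ET_{k,v})(\mathbb ET_{k,v})^T=\mathbb E\mathcal M_{1k}(vv^T)$. Sum $T_{k,v}T_{k,v}^T$ over an orthonormal basis of the range of $P^k_\ell$, and average over $k$. By (10) and (12), the result is within $\prec\eta$ of $\Pi_\ell$ in operator norm. So is its leading rank-two projector, which now acts on the first band.

### 3.4 Reading the positions

For the first band, $x_i$ consists of $DL$ independent vectors, each uniform on a circle of radius $\sqrt2$. Let $P_b$ be the projectors onto the corresponding planes.

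**Lemma 3.** *Every rank-two orthogonal projector $Q$ satisfies $\mathrm{Var}(x^TQx)\ge\frac12\min_b\|Q-P_b\|_F^2$.*

*Proof.* Let $w_b=\frac12\mathrm{tr}(QP_b)$. These numbers are non-negative and sum to one. The contributions of the $2\times2$ blocks of $Q$ on and above the diagonal are uncorrelated, so
$$\mathrm{Var}(x^TQx)=\sum_b\|Q_{bb}-w_b\mathrm{Id}\|_F^2+4\sum_{b<b'}\|Q_{bb'}\|_F^2\ge2-2\sum_bw_b^2\ge2-2\max_bw_b.$$
Finally, $\|Q-P_b\|_F^2=4-4w_b$. ∎

Let the columns of $W_\ell$ be an orthonormal basis of our estimate of block $\ell$. By (8), there is $O_\ell\in O(2D)$ such that
$$|W_\ell^Tz_i^1-O_\ell\varphi(r_i^\ell)|\prec\eta$$
for every neuron $i$ outside $I_0\cup\dots\cup I_3$.

Search a grid of mesh $1/N$ in the fixed-dimensional group $O(2D)$. Choose the matrix $\tilde O$ for which the $D$ planar components of all these vectors $\tilde OW_\ell^Tz_i^1$ have squared lengths closest to 2, in maximum norm. The optimal error is $\prec\eta$.

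On the fixed space of quadratic polynomials in $\varphi$, the empirical and true $L^2$ norms are equivalent outside a negligible event. Lemma 3, applied to a single space, then shows that $\tilde OO_\ell$ is within $\prec\eta$ of an orthogonal matrix that permutes the $D$ planes. Such a matrix acts on $\varphi(r)$ as an isometry of $\mathbb T$ acts on $r$. The polar angles of the planar components therefore give the positions with error $\prec\eta$.

We have used at most one third of the neurons for training, and located all the others. Repeat the procedure with a disjoint training set, and compare the two results on the neurons that belong to neither training set.

An isometry of $\mathbb T$ is one of finitely many signed permutations followed by a translation, which a single neuron determines. So the best match for each space can be found in polynomial time. Different spaces do not match, since their positions are independent and uniform. Gluing the two results proves Theorem 1. ∎

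## 4. Limits of unmixing: small-correlation expansion

We now prove Theorem 2. Our bounds will depend on $\Gamma$ only through an upper bound on $\sum_k\gamma_k^q$. For fixed $N$ and $v$, both sides of (2) converge under truncation of the Fourier series. We may therefore assume that finitely many $\gamma_k$ are non-zero. The diagonal of $Y$ is independent of everything else, and we condition on it.

Put $\theta^2=N^{-1-\kappa}L$ and $K=C\theta^{-q}$. Call a non-zero frequency *strong* if $\gamma_k>\theta$, and *weak* if $0<\gamma_k\le\theta$. For a suitable constant $C$ and large $N$,
$$\#\{\text{strong }k\}\le K,\qquad\sum_{\text{weak}}\gamma_k\le\theta K,\qquad\theta^2K\le1\le K.\tag{13}$$

### 4.1 Case of a single space

A *channel* is a triple $e=(i,j,k)$ with $i<j$ and $k$ strong or weak. Its character on $\mathbb T^N$ is $\chi_e(r)=\exp(2\pi\mathrm i\,k\cdot(r_i-r_j))$. Introduce formal couplings $J_e$ and the Gibbs average
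$$\langle\,\cdot\,\rangle_J=\frac{\int(\,\cdot\,)\exp(\sum_eJ_e\chi_e)\,dr}{\int\exp(\sum_eJ_e\chi_e)\,dr}.$$
On strong channels we trade couplings for correlations:
$$y_e=\langle\bar\chi_e\rangle_J\quad(e\text{ strong}),\qquad y_e=J_e\quad(e\text{ weak}).$$
Since $y=J+O(J^2)$, this is an invertible change of formal variables.

Fix a character $t$ of $\mathbb T^N$, and call *roots* the neurons on which it depends. Define the series $F$ by $\langle t\rangle_J=F(y)$. For a list of channels $E=(e_1,\dots,e_n)$, put
$$b(E)=\partial_{y_{e_1}}\cdots\partial_{y_{e_n}}F(0).$$
We view $E$ as a multigraph whose edges carry frequencies.

**Lemma 4.** *Let $n\le\Delta$. Then $|b(E)|\le A^n$, where $A=4(\Delta+1)^5$. Moreover, $b(E)=0$ unless all of the following hold:*

1. *Frequency is conserved at each vertex, that is, $t\prod_{e\in E}\chi_e=1$.*
2. *Every connected component of $E$ contains a root.*
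3. *Every non-root vertex of $E$ has degree at least two. If its degree is two, both its edges are weak.*

*Proof.* Differentiate $\langle t\rangle_J=F(y(J))$ along $E$ at $J=0$. Derivatives of Gibbs averages are joint cumulants. By translation invariance, a cumulant of characters vanishes unless their product is 1. The chain rule gives
$$\mathrm{cum}(t,\chi_{e_1},\dots,\chi_{e_n})=b(E)+\sum_\pi b(E/\pi)\prod_{P\in\pi,\ |P|\ge2}\mathrm{cum}\big(\bar\chi_{e_P},(\chi_e)_{e\in P}\big).\tag{14}$$
The sum runs over partitions of the list, other than the one into singletons, in which the product of the characters in each block $P$ of size at least two is the character of a strong channel $e_P$. This channel is unique. The list $E/\pi$ is obtained by replacing each such block by $e_P$. Property 1 follows by induction.

A cumulant of $a$ variables of modulus one is at most $a^a$, by the moment–cumulant formula. There are at most $\Delta^{2j}$ partitions with $n-j$ blocks. For each of them the product in (14) is at most $(\Delta+1)^{3j}$, because $|P|+1\le3(|P|-1)$. Starting from $|b(\emptyset)|\le1$, induction gives
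$$|b(E)|\le(\Delta+1)^{n+1}+\sum_{j\ge1}(\Delta+1)^{5j}A^{n-j}\le A^n.$$

For the other properties we use the following observation. Suppose that the $y_e$, $e\in\mathcal E$, vanish whenever all $J_e$, $e\in\mathcal E$, do. Then $(y_e)_{\mathcal E}=(\mathrm{Id}+O(J))(J_e)_{\mathcal E}$, so the two families generate the same ideal $\mathfrak a$.

Let $V$ be a set of neurons containing no root, and let $\mathcal E$ be the channels joining $V$ to its complement. When their couplings vanish, the Gibbs measure factorizes and is invariant under a common translation of $V$. The observation therefore applies, and $F(y)\equiv F'(y')\bmod\mathfrak a$. Here $F'$ is the series for the system with $V$ deleted, and $y'$ lists the variables not touching $V$. A monomial having $V$ as a component occurs neither in $F'$ nor in $\mathfrak a$. This proves property 2.

Now let $j$ be a non-root vertex. By conservation it cannot have degree one. If it has degree two, its edges have equal or opposite frequencies, so they are both strong or both weak.

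To exclude the strong case, set the weak couplings at $j$ to zero, and let $\mathcal E$ be the strong channels at $j$. The observation applies again. Modulo $\mathfrak a^3$,
$$\int\exp\Big(\sum_{e\in\mathcal E}J_e\chi_e\Big)dr_j\equiv\exp\Big(\frac12\sum_{e,e'\in\mathcal E}J_eJ_{e'}\int\chi_e\chi_{e'}\,dr_j\Big).$$
Each integral on the right is $0$, $1$, or the character of a strong channel not touching $j$. To this order, integrating out $r_j$ only shifts the strong couplings between the other neurons.

The identity $\langle t\rangle=F'(y')$ in the system without $j$ holds for all couplings, including the shifted ones. The weak variables are not shifted, and the strong variables are Gibbs averages, which integration over $r_j$ preserves. Hence $F(y)\equiv F'(y')\bmod\mathfrak a^3$, which proves property 3. ∎

### 4.2 Case of multiple spaces

Let $Q_t=\sum_\ell t(r^\ell)$, where $t$ has $s\le8$ roots. Put $\Delta=\lfloor8N^c\rfloor$ and $\Xi=C\Delta^{12}$, with $C$ a large constant.

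**Lemma 5.** *If $c$ is small enough, there is a random variable $h_t$ such that $\mathbb E[fQ_t]=\mathbb E[fh_t]$ for every polynomial $f(Y)$ of degree at most $\Delta$, and*
$$\mathbb E|h_t|^2\le8L^2(\Xi K/L)^{s/2}.$$

*Proof.* **Construction.** We give the estimator more information. It receives $X_e=\sum_\ell\chi_e(r^\ell)$ for every strong channel, together with the remainders
$$Y'_{ij}=Y_{ij}-\sum_{k\text{ strong}}\gamma_kX_{(i,j,k)}.$$
Monomials in these data are generated by $\mathcal G=\exp(\sum_{e\text{ strong}}J_eX_e+\sum_{i<j}B_{ij}Y'_{ij})$. On weak channels set $J_{(i,j,k)}=\gamma_kB_{ij}$. By independence of the spaces,
$$\mathbb E[\mathcal GQ_t]=L\,\langle t\rangle_J\,\mathbb E\mathcal G.$$

Let $S=\{e_1,\dots,e_a\}$ be a multiset of strong channels, and $T$ a multiset of pairs $i<j$. Write $S!$ and $T!$ for the products of the factorials of their multiplicities. With $(L)_a=L!/(L-a)!$ and monic Hermite polynomials $\mathrm{He}$, define
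$$H_{S,T}=\frac1{(L)_a}\sum_{\ell_1,\dots,\ell_a\text{ distinct}}\ \prod_{\mu=1}^a\bar\chi_{e_\mu}(r^{\ell_\mu})\ \prod_{i<j}\frac{\mathrm{He}_{T_{ij}}(\xi_{ij})}{(\sigma\sqrt L)^{T_{ij}}}.$$
Independence gives $\mathbb E[\mathcal GH_{S,T}]=y^SB^T\,\mathbb E\mathcal G$. Distinct pairs $(S,T)$ involve distinct characters or Hermite polynomials. The $H_{S,T}$ are therefore orthogonal, and
$$\mathbb E|H_{S,T}|^2=\frac{S!\,T!}{(L)_a\,(\sigma^2L)^{|T|}}.$$

Write $F=\sum_{S,T}b_{S,T}\,y^SB^T/(S!\,T!)$. Thus $b_{S,T}$ is the sum of $b(E)\prod_{\text{weak}}\gamma_k$ over all assignments of weak frequencies to the pairs in $T$. Set
$$h_t=L\sum_{|S|+|T|\le\Delta}\frac{b_{S,T}}{S!\,T!}\,H_{S,T}.$$
The series $\mathbb E[\mathcal Gh_t]$ and $\mathbb E[\mathcal GQ_t]$ agree through degree $\Delta$, which is the required identity. Since $(L)_a\ge(L/2)^a$,
$$\mathbb E|h_t|^2\le L^2\sum_{|S|+|T|\le\Delta}(C/L)^{|S|+|T|}\,|b_{S,T}|^2.\tag{15}$$

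**Sum over frequencies.** Fix a multigraph with $n$ edges, each marked strong or weak, that is allowed by Lemma 4. Suppose it has $v_2$ non-root vertices of degree two and $v_3$ of higher degree, and put $v=v_2+v_3$.

By property 2, there is a spanning forest in which each non-root vertex has one parent edge, leading towards a root. By conservation, the frequencies on the other $n-v$ edges determine those on the forest.

Let $w_1$ and $w_2$ count the weak edges inside and outside the forest. Property 3 gives $w_1\ge v_2$. For fixed strong frequencies, the sum of $\prod_{\text{weak}}\gamma_k$ over the allowed weak frequencies is at most $\Omega=\theta^{w_1}(\theta K)^{w_2}$, by (13). The same sum, taken over the strong frequencies as well, is at most $\Omega K^{n-v-w_2}$. The contribution of the multigraph to $\sum|b_{S,T}|^2$ is therefore at most
$$A^{2n}\Omega^2K^{n-v-w_2}=A^{2n}\theta^{2w_1}(\theta^2K)^{w_2}K^{n-v}\le A^{2n}\theta^{2v_2}K^{n-v}.$$

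**Sum over multigraphs.** Since $v\le n\le\Delta$, there are at most $N^v(2(\Delta+8)^2)^n$ marked multigraphs with these parameters. By conservation each root has degree at least one. Hence
$$2n=2v_2+3v_3+s+w$$
for some integer $w\ge0$. Inserting these bounds in (15) gives
$$\mathbb E|h_t|^2\le L^2\sum_{v_2,v_3,w\ge0}\Big(\frac{\Xi N\theta^2}L\Big)^{v_2}\Big(\frac{\Xi^{3/2}NK^{1/2}}{L^{3/2}}\Big)^{v_3}\Big(\frac{\Xi K}L\Big)^{(s+w)/2}.\tag{16}$$
The choice of $\theta$ and the lower bound on $L$ give
$$N\theta^2/L=N^{-\kappa},\qquad NK^{1/2}L^{-3/2}\lesssim N^{-3\kappa/2},\qquad K\lesssim L^{1/3}.$$
For small $c$, each of the three geometric series has ratio at most $1/2$. ∎

### 4.3 Proof of Theorem 2

For $I=(i_1,\dots,i_8)$, put
$$t_I(r)=\exp\big(2\pi\mathrm i\,k_0\cdot(r_{i_1}+\dots+r_{i_4}-r_{i_5}-\dots-r_{i_8})\big),\qquad f_I=\bar v_{i_1}\cdots\bar v_{i_4}v_{i_5}\cdots v_{i_8}.$$
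Then $\sum_\ell|\langle v,u^\ell\rangle|^8=N^{-4}\sum_If_IQ_{t_I}$ and $\sum_I|f_I|^2=|v|^{16}$. Lemma 5 and Cauchy–Schwarz give
$$\mathbb E\sum_\ell|\langle v,u^\ell\rangle|^8\le\big(\mathbb E|v|^{16}\big)^{1/2}\Big(N^{-8}\sum_I\mathbb E|h_{t_I}|^2\Big)^{1/2}.$$

An index of $I$ that is not a root occurs at least twice. There are thus $O(N^{4+s/2})$ tuples with $s$ roots. Since $N\Xi K/L\ge1/\alpha$, the terms with $s=8$ dominate up to a constant, and
$$N^{-8}\sum_I\mathbb E|h_{t_I}|^2\lesssim L^2(\Xi K/L)^4\lesssim\Xi^4L^{-2/3}.$$
For small $c$ this is $o(L^{-1/2})$, which proves (2). ∎

## 5. Application to place-field kernels

### 5.1 Segments

The spectra computed in [2] use the overlap between segments of length $\phi_0=1/5$. For general $\phi_0$ the coefficients are $\gamma_k=s_k^2/(\pi k)^2$, with $s_k=|\sin\pi k\phi_0|$. We verify (B$_2$) whenever $\phi_0\in(0,1)$ is a fraction whose denominator $b$ is an odd prime.

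Let $\mathcal R$ be the finite set of ratios of non-zero $s_k$, omitting the ratio 1. These ratios are cyclotomic units, so they are irrational. Write $\|x\|_{\mathbb Z}$ for the distance to the integers. Choose $\delta>0$ such that $\|\varrho\|_{\mathbb Z}$ and $\|2\varrho\|_{\mathbb Z}$ are at least $3\delta$ for all $\varrho\in\mathcal R$. Put
$$\mathcal A=\{1+h:\ h\ge0,\ b\mid h,\ \|h\varrho\|_{\mathbb Z}\le\delta\text{ for all }\varrho\in\mathcal R\}.$$
This set has bounded gaps, because rotations of a torus are uniformly recurrent.

If $k\in\mathcal A\cup(\mathcal A+\mathcal A)$, then $k\equiv1$ or $2\pmod b$, so $\gamma_k\asymp k^{-2}$. Also $\|k\varrho\|_{\mathbb Z}\ge\delta$ for all $\varrho\in\mathcal R$. For positive $k'\ne k$, either $\gamma_{k'}=0$, or $\sqrt{\gamma_{k'}/\gamma_k}=k\varrho/k'$ with $\varrho\in\mathcal R\cup\{1\}$. In the second case $|k\varrho-k'|\ge\min(\delta,1)$, so this ratio differs from 1 by at least $c/k$. This proves (B$_2$).

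Theorem 1, and Theorem 2 with $q\downarrow1/2$, now both give the exponent $9/13$.

### 5.2 Other kernels

The power law $\gamma_k=|k|^{-p}$, $p\ge2$, satisfies (B$_p$) with $\mathcal A$ the set of all positive integers. Periodized Gaussian kernels satisfy (A) in every dimension. Like all $C^\infty$ kernels, they allow every $q>0$.

For the overlap of balls of radius $R<1/2$, the coefficient $\gamma_k/\gamma_0$ is an analytic function of $R|k|$ with a non-zero quadratic term. Condition (A) therefore holds for all but countably many radii. The classical bound $\gamma_k=O(|k|^{-D-1})$ allows every $q>D/(D+1)$.

The table lists the resulting exponents of $N$ for $\sigma>0$.

| Kernel | Polynomial time below | Low degree fails above |
|---|---|---|
| $C^\infty$ with (A), any $D$ | $2/3$ | $2/3$ |
| (B$_p$), $D=1$ | $(4p+1)/(6p+1)$ | $(4p+1)/(6p+1)$ |
| Segments, $\phi_0=1/5$ | $9/13$ | $9/13$ |
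| Balls of generic radius, $D\ge2$ | $2/3$ | $(5D+4)/(7D+6)$ |

## 6. Variants of the problem

### 6.1 Kernels without resonances

Suppose $\gamma_k=0$ for every non-zero $k$ whose components have an even sum. Examples are the cosine kernel and segments with $\phi_0=1/2$. Conservation then forces each non-root vertex to have even degree.

The second ratio in (16) becomes $\Xi^2NK/L^2$. If $L\ge N^{(2+q)/(4+q)+\kappa}$, this is $O(\Xi^2N^{-2\kappa})$, and $K\lesssim L^{1/3}$ still holds. Theorem 2 is therefore valid with the exponent $(2+q)/(4+q)$, which gives $1/2$ for smooth kernels. Since this exponent is always below $2/3$, low-degree estimators need resonances to reach $N^{2/3}$.

### 6.2 Noiseless observations

If $\Gamma$ is a fixed trigonometric polynomial, there are no weak frequencies for large $N$. The certificate then does not use the noise. For such kernels, Theorem 2 and Section 6.1 also hold at $\sigma=0$.

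### 6.3 Exhaustive search

The obstruction in Theorem 2 is not a lack of information.

**Proposition.** *Assume the first sentence of (A), $\sigma\ge0$, and $L\le N/(\log N)^C$ with $C$ large. An exhaustive search recovers the $DL$ coordinate functions, up to order, rotations and reflections, with uniform error $o(1)$ and probability tending to one. For $D=1$ these are the $L$ spaces.*

*Proof.* Apply Lemma 1 to the first band, with $\epsilon\asymp\sqrt{L/N}$. Take an $N^{-3}$-net of the rank-two projectors $Q$. It has $N^{O(d)}$ points. Give $Q$ the score
$$\frac1n\sum_{i\in I_1}\min\big(1,|z_i^TQz_i-2|\big).$$
By Hoeffding's inequality and Lemma 1, all scores are within $\prec\epsilon$ of $\psi(Q)=\mathbb E\min(1,|x^TQx-2|)$. Keep the points whose score is at most $\sqrt\epsilon$. These include the net point nearest to each $P_b$.

The variable $x^TQx-2$ is centered and has bounded fourth moment. By Cauchy–Schwarz, its variance is $O(\psi(Q)^{1/2})$. By Lemma 3, every retained point is thus within $O(\epsilon^{1/8})$ of some $P_b$. Remove duplicates, and read and glue the angles as in Section 3.4. The error is $\prec\epsilon^{1/8}$. ∎

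## 7. Conclusion

The mixing of eigenvectors observed in [2] can be undone in polynomial time for far more than $\sqrt N$ spaces. The same balance appears in the algorithm and in the lower bound. If $K$ harmonics emerge from the noise, their resonances become usable when $L^{3/2}\ll N\sqrt K$. For non-zero noise this gives matching exponents for smooth kernels satisfying (A), and for the one-dimensional class (B$_p$), which contains the model simulated in [2]. In these cases exhaustive search reads the coordinates of almost linearly many spaces, and low-degree estimators cannot.

Some questions remain open. For balls in dimension $D\ge2$ our exponents do not match; in the plane they are $2/3$ and $7/10$. The lower bound does not cover noiseless kernels with infinitely many harmonics. Our algorithm uses a semidefinite program and a large polynomial number of samples, and we have not shown that it can itself be written as a low-degree polynomial. A practical version, able to handle rectified synapses and unknown kernels, would be needed before applying it to measured connectomes.
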